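# Approximation Schemes for Cost-Balanced Clustering with Many Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-balanced clustering asks for a partition of $n$ points into $k$ clusters whose most expensive cluster is as cheap as possible. Deshpande, Louis, Patel and Singh gave a $(1+\varepsilon)$-approximation in time exponential in $k$, and a polynomial time $O(1/\varepsilon)$-approximation with $(1+\varepsilon)k$ clusters. We obtain the accuracy of the first algorithm with the resources of the second. For point sets of bounded doubling dimension, and for graphs excluding a fixed minor, we give a randomized $(1+\varepsilon)$-approximation with at most $(1+\varepsilon)k$ clusters, in time $f(\varepsilon)\cdot\mathsf{poly}(n)$ for every $k$. It applies to $k$-median and $k$-means costs, extends to every monotone symmetric norm of the cluster costs, and can also respect a bound on cluster sizes up to a factor $1+\varepsilon$. The additional clusters are necessary: with $k+k^{0.99}$ clusters, it is NP-hard to approximate cost-balanced $k$-means in the plane within any factor below $3/2$.

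## 1 Introduction

The $k$-means and $k$-median objectives control the total cost of a clustering, but not the cost of an individual cluster. When each cluster has a budget, the natural objective is the cost of the heaviest one. Deshpande, Louis, Patel and Singh [DLPS] call this *cost-balanced* clustering. It is also known as minimum-load clustering and as min-max star cover.

**Definition 1.1.** Fix $p\ge1$. An instance consists of a multiset $X$ of $n$ points and a set $F$ of allowed centers, in a space with metric $d$. A *cluster* is a set $O\subseteq X$ with a center $c\in F$, and its cost is
$$\Delta(O,c)=\sum_{x\in O}d(x,c)^p .$$
A *$k$-clustering* is a partition of $X$ into $k$ clusters, some of which may be empty. As in [DLPS], clusters may share a center. The *cost-balanced cost* of the clustering is $\max_l\Delta(O_l,c_l)$.

The cases $p=1$ and $p=2$ are cost-balanced $k$-median and $k$-means. The corresponding min-sum problems have approximation schemes for every $k$, in low dimension and in minor-free graphs. We ask whether the costs can be balanced with the same accuracy in these settings.

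**Definition 1.2.** Fix a constant $\kappa$ and a graph $H$. An instance is *structured* if one of the following holds.

- (a) $X\subset\mathbb R^D$ has doubling dimension at most $\kappa$, and $F=\mathbb R^D$. The ambient dimension $D$ is arbitrary.
- (b) $X$ has doubling dimension at most $\kappa$, and $F$ is any finite set.
- (c) $X$ and $F$ consist of vertices of an edge-weighted $H$-minor-free graph, with its shortest-path metric.

Here doubling dimension at most $\kappa$ means that every subset can be covered by $2^\kappa$ sets of at most half its diameter. Case (a) includes all point sets in a fixed dimension.

### 1.1 Our Results

Call a running time *efficient* if it is $f(\varepsilon)$ times a polynomial in the input size, where the polynomial does not depend on $\varepsilon$ or $k$. The parameters $p,\kappa,H$ are treated as constants, and $0<\varepsilon<1$.

**Theorem 1.3.** *There is an efficient randomized algorithm which, given a structured instance, $k$ and $\varepsilon$, outputs with probability at least $1/2$ a clustering with at most $(1+\varepsilon)k$ clusters, each of cost at most $(1+\varepsilon)\mathsf{OPT}$. Here $\mathsf{OPT}$ is the least cost-balanced cost of a $k$-clustering.*

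There is no additive term in the number of clusters. Taking $\varepsilon<1/k$ therefore gives a parameterized approximation scheme with exactly $k$ clusters.

Theorem 1.3 is the case $g=\ell_\infty$, $U=n$ of the next result. Vectors of cluster costs are padded with zeros.

**Theorem 1.4.** *Let $g$ be a monotone symmetric norm on $\mathbb R^{\lfloor(1+\varepsilon)k\rfloor}$, given by a value oracle, and let $U\ge n/k$ be an integer. For a structured instance, let $\mathsf{OPT}_g$ be the least $g$-norm of the cluster costs over $k$-clusterings with cluster sizes at most $U$. An efficient randomized algorithm outputs, with probability at least $1/2$, a clustering with at most $(1+\varepsilon)k$ clusters, of sizes at most $(1+\varepsilon)U$, whose costs have $g$-norm at most $(1+\varepsilon)\mathsf{OPT}_g$.*

Both theorems follow from an algorithm for prescribed budgets.

**Theorem 1.5.** *We are given a structured instance, an integer $U$, a number $T>0$, and budgets $T_1,\dots,T_k\in[0,T]$. Suppose some $k$-clustering satisfies $|O_l^*|\le U$ and $\Delta(O_l^*,c_l^*)\le T_l$ for all $l$. An efficient randomized algorithm outputs, with probability at least $1/2$, a clustering with at most $(1+\varepsilon)k$ clusters, of sizes at most $(1+\varepsilon)U$, in which cluster $l\le k$ costs at most $T_l+\varepsilon T$ and every other cluster costs at most $(1+\varepsilon)T$.*

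Neither the additional clusters nor the restriction on the metric can be dropped.

**Proposition 1.6.**

1. *For every fixed $\gamma>0$, it is NP-hard to approximate cost-balanced $k$-means in $\mathbb R^2$ within any factor below $3/2$, even using $k+k^{1-\gamma}$ clusters.*
2. *For some $\varepsilon_0>0$, it is NP-hard to approximate cost-balanced $k$-median in general metrics within any factor below $4/3$, even using $(1+\varepsilon_0)k$ clusters.*

The function $f$ is large. It is doubly exponential in $\mathsf{poly}(1/\varepsilon)$ in cases (a) and (b), and triply exponential in case (c).

**Organization.** Section 2 proves Theorem 1.5, using ingredients established in Appendices A–C. Section 3 proves Theorems 1.3 and 1.4. Section 4 proves Proposition 1.6.

### 1.2 Related Work

**Cost-balanced problems.** Even et al. [EGK+03] and Arkin et al. [AHL06] gave constant bi-criteria approximations. With $(1+\varepsilon)k$ clusters, [DLPS] obtain the factor $O(1/\varepsilon)$. Gamlath and Grinberg [GG19] obtain $O(1/\varepsilon^2)$ in the harder model where each center of $F$ may be used only once. Our results cover that model only when $X\subseteq F$ (Remark 2.7).

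With exactly $k$ clusters, the best published polynomial time ratio in general metrics is $O(k)$; see Herold et al. [HKS25], who also study norms of the cluster costs. Approximation schemes exponential in $k$ are given in [DLPS, BFG+21]. Closest to our work, Ahmadian et al. [ABF+18] give a PTAS on lines and a quasi-polynomial scheme on trees, both with exactly $k$ clusters, and prove APX-hardness in general. To our knowledge, no scheme for unbounded $k$, even a bi-criteria one, was known in the plane, and no polynomial time scheme was known on trees.

**Min-sum objectives.** Approximation schemes for $k$-median and $k$-means in our settings appear in [ARR98, CKM16, FRS16, CFS21]. Driemel et al. [DHP+26] treat metrics in which only the points or only the centers are doubling. In these problems each point can use its nearest center, which fails for cost-balanced clustering.

**Techniques.** We use the radii of Mettu and Plaxton [MP03], whose sum was related to facility location cost in [BCIS05]. Splitting overloaded clusters comes from [AHL06, DLPS]. Treating expensive connections integrally and cheap ones fractionally is standard in scheduling and is used in [ABF+18]. We also use shifting [Bak94] and the rounded dynamic programs of Lampis [Lam14]. Appendix A is in the spirit of additive low-treewidth embeddings [FKS19, CFKL20], and uses ideas from weak colorings [KY03] and from Dvořák and Lahiri [DL21].

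### 1.3 Proof Overview

One cluster can spend its budget on logarithmically many distance scales. A dynamic program that records how many points cross a separator at each scale is only quasi-polynomial. Random decompositions have a second defect: they preserve distances on average, while our objective is a maximum.

We deal with the second defect by giving each point a weight, so that the total weight is $O(k)$. Any set carrying a small enough fraction of this weight can be ignored, and covered afterwards with $\varepsilon k$ new clusters (Lemma 2.2). It then suffices to preserve each optimal connection with good probability.

For the first defect, we route *budget* from centers to points. We build a random network of constant treewidth in which budget moves from fine scales to coarse ones (Lemma 2.3). All centers in one cell look alike from the next scale, so their unspent budgets can be merged. The price of serving a point depends only on the last arc of its path. Hence a constant number of commodities suffices, however many scales there are. We solve the resulting flow problem approximately by dynamic programming, and round it as a scheduling problem.

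**Notations:** We write $X(v,r)$ for the multiset of points of $X$ within distance $r$ of $v$. Constants in $O(\cdot)$ may depend on $p,\kappa,H$. Arithmetic on distances, including powers and roots, has unit cost. We assume $U\le n$.

## 2 $(1+\varepsilon)$-Approximation for Prescribed Budgets

In this section $F$ is finite; Appendix C reduces case (a) to case (b). Scale distances so that $T=1$, and fix the promised clustering $(O_l^*,c_l^*)$. In particular, $d(x,F)\le1$ for all $x\in X$. Let $\delta>0$ be sufficiently small in terms of $\varepsilon$ and $p$, with $1/\delta$ an integer.

> **Algorithm 1: Clustering with budgets**
>
> 1. Compute the weights $w(x)$ of Section 2.1.
> 2. Sample the network of Lemma 2.3.
> 3. Solve the system (2)–(5) approximately, using Lemma 2.4.
> 4. Round the solution to a partial clustering, using Lemma 2.6.
> 5. Cover the remaining points, using Lemma 2.2.

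### 2.1 Weights

For any point $v$ of the space, define
$$r(v)=\min\left\{r\ge\max\{U^{-1/p},\,d(v,F)\}\;:\;r^p\,|X(v,r)|\ge1\right\}.$$
The radius $r(v)+d(u,v)$ satisfies both conditions at $u$, so $r$ is 1-Lipschitz. The *weight* of $x\in X$ is $w(x)=r(x)^p\in[1/U,1]$.

**Lemma 2.1.** *Every cluster $(O,c)$ satisfies*
$$2^{-p}\,w(O)\le\sum_{x\in O}\max\{d(x,c),r(c)\}^p\le\Delta(O,c)+\max\{1,|O|/U\}.$$
*In particular, $w(O_l^*)\le2^{p+1}$ and $w(X)\le2^{p+1}k$.*

*Proof.* The first inequality follows from $r(x)\le r(c)+d(x,c)$. For the second, let $m$ be the number of points of $O$ at distance strictly less than $r(c)$ from $c$. If $r(c)=U^{-1/p}$, then $m\,r(c)^p\le|O|/U$. Otherwise $r^p|X(c,r)|<1$ for all $r$ slightly below $r(c)$, and taking the limit gives $m\,r(c)^p\le1$. □

**Lemma 2.2.** *Let $A=1+4/\varepsilon$, $\theta=\varepsilon/A^p$ and $\eta=\varepsilon\theta/10$. Suppose at most $k$ disjoint clusters, each of cost at most $2$, cover all of $X$ except a set $Y$ with $w(Y)\le\eta k$. In polynomial time we can cover $Y$ by*

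- *adding to each cluster at most $\varepsilon U$ points, of total cost at most $\varepsilon$, and*
- *creating at most $\varepsilon k$ new clusters, each of size at most $U$ and cost at most $1$.*

*Proof.* Scan $X$ in nondecreasing order of $r$. If no center, old or new, is within $A\,r(x)$ of $x$, call $x$ a *trigger* and open an empty cluster at the point of $F$ nearest to $x$. This center is within $r(x)$ of $x$.

The sets $X(x,r(x))$ of distinct triggers are disjoint. Otherwise the later trigger $x$ would already have had a center within $3r(x)$.

Let $x$ be a trigger and $y\in X(x,r(x))$. Then $r(y)\ge r(x)/2$. Otherwise $y$ was scanned earlier, and $x$ had a center within $(A/2+1)r(x)\le A\,r(x)$. So if $y\in Y$, then $r(x)^p\le2^pw(y)$. If $y\notin Y$, then $y$ pays at least $(A-1)^pr(x)^p$ in its cluster. Since $r(x)^p|X(x,r(x))|\ge1$, the number of triggers is at most
$$2^p\,w(Y)+\frac{2k}{(A-1)^p}\le0.6\,\varepsilon k .$$

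Now send each $y\in Y$ to its nearest open center, at cost at most $A^pw(y)$. A set of weight at most $\theta$ then has cost at most $\varepsilon$ and at most $\theta U$ points. Let $Y_i$ be the set sent to cluster $i$. If $w(Y_i)\le\theta$, add it to that cluster.

Otherwise, turn $Y_i$ into new clusters. Each point of weight above $\theta/2$ becomes a singleton at its nearest point of $F$. The others are grouped greedily into sets of weight at most $\theta$, all but one of weight above $\theta/2$, which use the center of cluster $i$. This creates at most $2w(Y_i)/\theta+1\le3w(Y_i)/\theta$ clusters. The sum over $i$ is at most $0.3\,\varepsilon k$. □

### 2.2 The Budget Network

**Lemma 2.3.** *We can efficiently sample a directed graph with a source for each $c\in F$, a sink for each $x\in X$, and a price on each arc entering a sink, with the following properties.*

1. *Its treewidth is bounded by a function of $\delta$.*
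2. *The non-sink nodes have heights in $\{0,\dots,M+1\}$, where $M=O(\log n)$. Sources have height $0$, and each unpriced arc raises the height by one.*
3. *If a path from $c$ to $x$ ends in an arc of price $\pi$, then $d(x,c)^p\le\pi$.*
4. *If $d(x,c)\le r(x)/\delta$, then with probability at least $1-2\delta$ there is such a path with $\pi\le(d(x,c)+5\delta r(x))^p$.*

The proof uses the following statement, proved in Appendix A. Let $V=X\cup F$.

**Lemma A.1.** *There is a constant $\beta\ge1$ such that, given $0<a\le R$, we can sample a partition of $V$ into cells of diameter at most $4\beta R/\delta$, and a bipartite graph between $V$ and a set of hubs located in the space, such that:*

- *the neighbors of each hub lie in one cell;*
- *the treewidth of the graph is bounded by a function of $R/a$ and $\delta$;*
- *if $x\in X$, $v\in V$ and $d(x,v)\le R$, then with probability at least $1-\delta$ they have a common neighbor $z$ with $d(x,z)+d(z,v)\le d(x,v)+2a$.*

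*The running time is a function of $R/a$ and $\delta$ times a fixed polynomial.*

*Proof of Lemma 2.3.* Let $\lambda=16\beta/\delta^3$, and choose $s$ uniformly from $\{0,\dots,1/\delta-1\}$. Put $\rho_b=U^{-1/p}\lambda^{b/\delta-s}$ for $b\ge0$, and let $M$ be the last index with $\rho_M\le1$. *Band $b$* consists of the points $x\in X$ with $\rho_b\le r(x)<\rho_{b+1}/\lambda$. Each point lies in no band with probability $\delta$.

Apply Lemma A.1 independently for $b=0,\dots,M$, with
$$a_b=\delta\rho_b,\qquad R_b=\frac{2\rho_{b+1}}{\lambda\delta}.$$
The ratio $R_b/a_b$ depends only on $\delta$, and the cells at level $b$ have diameter at most $a_{b+1}/2$. Choose a representative in each cell.

Besides the sinks, the network has a node $(v,b)$ of height $b$ for each $v\in V$ and $b\le M$. The source of $c$ is $(c,0)$. For each hub $z$ at level $b$ and each integer $0\le j\le R_b/a_b+3$, there is a node $[z,j]$ of height $b+1$. The arcs at level $b$ are:

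- $(v,b)\to(v',b+1)$, if $b<M$ and $v'$ represents the cell of $v$;
- $(v,b)\to[z,j]$, if $v$ is adjacent to $z$ and $d(v,z)\le ja_b$;
- $[z,j]\to x$, of price $(d(x,z)+(j+1)a_b)^p$, if $x$ is in band $b$ and is adjacent to $z$.

Property 2 is immediate.

For property 1, consider a cell $C$ at level $b$. Let $N_C$ be induced by the nodes $(v,b)$ with $v\in C$, the nodes of the hubs of $C$, and the sinks of band $b$ in $C$. It is a subgraph of the hub graph with each vertex replaced by at most $R_b/a_b+4$ copies, so it has bounded treewidth. All arcs leaving $N_C$ enter a single node of the next level. Add this node to every bag of a decomposition of $N_C$, and attach that decomposition to a bag of the next level containing the node. The width grows by only one.

A source $c$ reaches exactly one node $(c_b,b)$ at each level, and
$$d(c,c_b)\le\tfrac12(a_1+\dots+a_b)\le a_b.$$
The triangle inequality now gives property 3.

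For property 4, condition on $s$, suppose $x$ lies in band $b$, and condition on the lower levels, which determine $c_b$. We have $d(x,c_b)\le r(x)/\delta+a_b\le R_b$. With probability at least $1-\delta$, Lemma A.1 supplies a common hub $z$ for $x$ and $c_b$. Take $j=\lceil d(c_b,z)/a_b\rceil$. The price of $[z,j]\to x$ satisfies
$$\pi^{1/p}\le d(x,c_b)+4a_b\le d(x,c)+5a_b\le d(x,c)+5\delta r(x).\qquad\square$$

### 2.3 Solving the Flow Problem

Call $x\in O_l^*$ *good* if there is a path from $c_l^*$ to $x$ of price at most $(d(x,c_l^*)+5\delta r(x))^p$, and fix one such path. By Minkowski's inequality and Lemma 2.1, the prices of the good points of $O_l^*$ sum to at most
$$(T_l^{1/p}+20\delta)^p=T_l+O(\delta)\le2. \tag{1}$$

**Rounding prices.** Delete arcs of price above $2$. Round prices below $\delta$ up to multiples of $\delta/U$, and the other prices up to multiples of $\delta^2$. The sum in (1) grows by at most $U\cdot\delta/U+(2/\delta)\delta^2=3\delta$. Let $\hat T_l$ be $(T_l^{1/p}+20\delta)^p+3\delta$, rounded up to a multiple of $\delta$. Then $\hat T_l=T_l+O(\delta)\le2$. Let $k_t$ be the number of indices $l$ with $\hat T_l=t$. There are $O(1/\delta)$ possible values $t$.

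**Commodities.** A priced arc is *fluid* if its rounded price lies in $(1/(\delta U),\,\delta]$. The other prices form a set $\Pi$ of size $O(\delta^{-2})$. We use one commodity for each $\pi\in\Pi$, and one more, indexed by $0$, for all fluid arcs. A non-fluid arc of price $\pi$ *demands* one unit of commodity $\pi$. A fluid arc of price $\pi$ demands $\pi U/\delta$ units of commodity $0$.

Let $\gamma=\delta/(M+2)$. A *pattern* for budget $t$ is a vector $m$ indexed by the commodities, with entries in $\{0\}\cup\{\lceil e^{i\gamma}\rceil:i=0,1,\dots\}$, such that
$$\sum_{\pi\in\Pi}m_\pi\le U,\qquad\frac\delta U\,m_0+\sum_{\pi\in\Pi}\pi\,m_\pi\le t .$$
Every nonnegative integer can be rounded down to an allowed entry, losing a factor of at most $e^\gamma$.

**The system.** All variables are nonnegative integers.

- The variable $y_{c,t,m}$ counts clusters with center $c$, budget $t$ and pattern $m$. Each supplies the vector $m$ at the source $c$.
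- Each unpriced arc has a flow variable for each commodity.
- Each priced arc $e$ has a variable $u_e$, and carries $u_e$ times its demand.
- The variable $o_x$ indicates that $x$ is omitted.

The constraints are
$$\text{outflow}\le\text{inflow}+\text{supply}\qquad\text{for each non-sink node and commodity},\tag{2}$$
$$1\le o_x+\sum_{e\text{ entering }x}u_e\qquad\text{for each }x\in X,\tag{3}$$
$$\sum_{c,m}y_{c,t,m}\le k_t\qquad\text{for each }t,\tag{4}$$
$$\sum_{x}w(x)\,o_x\le2^{p+4}\delta k.\tag{5}$$

Each side of each constraint is affine with nonnegative coefficients. A solution of such a system is *$\gamma$-feasible* if every left side is at most $e^\gamma$ times its right side. The *constraint graph* joins two constraints when they share a variable. The next lemma is proved in Appendix B.

**Lemma 2.4.** *Consider such a system with at most $K$ variables and constraints, variables in $\{0,\dots,K\}$, nonzero coefficients in $[1/K,K]$, and a constraint graph with a given tree decomposition of width $\omega\ge1$. If a $\gamma$-feasible solution exists, we can find a $2\gamma$-feasible solution in time $(\gamma^{-1}\log K)^{O(\omega)}K^{O(1)}$.*

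**Lemma 2.5.** *With probability at least $1/2$, the system (2)–(5) has a $\gamma$-feasible solution.*

*Proof.* The points $x\in O_l^*$ with $d(x,c_l^*)>r(x)/\delta$ have total weight at most $\delta^pk$, summed over all $l$. Every other point is good with probability at least $1-2\delta$. The expected weight of the points that are not good is therefore at most $(1+2^{p+2})\delta k$. By Markov's inequality, omitting exactly these points satisfies (5) with probability at least $1/2$.

Route the demand of each good point along its path. For each $l$, round the total demand of the good points of $O_l^*$ down to allowed entries. This gives a pattern for $\hat T_l$, which we open at $c_l^*$. Constraint (2) holds up to the factor $e^\gamma$ at the sources. All other constraints hold exactly. □

**Lemma 2.6.** *From a $2\gamma$-feasible solution we can compute $k$ disjoint clusters, of sizes at most $(1+3\delta)U$, where cluster $l$ costs at most $\hat T_l+\delta$ and the uncovered points have weight $O(\delta k)$.*

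*Proof.* For each $x$ with $o_x=0$, constraint (3) and integrality give an arc $e(x)$ entering $x$ with $u_{e(x)}\ge1$. Set these variables to $1$ and all other $u_e$ to $0$, which only helps (2).

Multiply the flow leaving each node of height $i$ by $e^{-2\gamma(i+1)}$. Now (2) holds exactly, and each chosen arc carries a fraction at least $e^{-2\gamma(M+2)}\ge1-2\delta$ of its demand.

Open the clusters prescribed by $y$, and decompose the flows into paths. This gives a fractional assignment of points to clusters with three properties:

- every non-omitted point is assigned to an extent between $1-2\delta$ and $1$;
- a point $x$ uses only clusters whose center reaches $e(x)$;
- a cluster with pattern $m$ receives demand at most $m_j$ of each commodity $j$.

Each point demands just one commodity, so we round the commodities separately. For $\pi\in\Pi$, the assignment is a fractional bipartite matching with integer capacities $m_\pi$. There is an integral one covering at least the same weight.

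For commodity $0$ we use the theorem of Shmoys and Tardos [ST93]. It rounds a fractional assignment of jobs to machines in polynomial time, within its support, without increasing a given linear cost, and adds at most the largest job size to each machine's load. We put the unassigned fraction of $x$ on a dummy machine, at cost $w(x)$. Thus the covered weight does not decrease, and each cluster receives at most $\delta$ of additional price.

By Lemma 2.3(3), a cluster with budget $t$ now costs at most $t+\delta$. It has at most $U$ non-fluid points. Its fluid points have price above $1/(\delta U)$ each and at most $3$ in total, so there are at most $3\delta U$ of them. The uncovered weight is at most $e^{2\gamma}2^{p+4}\delta k+2\delta\,w(X)=O(\delta k)$.

Finally, at most $e^{2\gamma}k_t\le(1+2\delta)k_t$ clusters have budget $t$. Delete those in excess of $k_t$. By Lemma 2.1 each has weight $O(1)$, so this uncovers weight $O(\delta k)$. Match the remaining clusters to indices $l$ of the same budget, and leave the other indices empty. □

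*Proof of Theorem 1.5 for finite $F$.* Lemmas 2.4–2.6 give a partial clustering with probability at least $1/2$. Choose $\delta$ small enough that its costs are at most $T_l+\varepsilon/2$, its sizes are at most $(1+\varepsilon/2)U$, and Lemma 2.2 applies with parameter $\varepsilon/2$. A value $\delta=\Theta(\varepsilon^{p+2})$ suffices. Lemma 2.2 then completes the clustering.

**Run-time Analysis:** Take the tree decomposition of the network, and replace each node by its $O(\delta^{-2})$ constraints of type (2) or (3). Add the $O(1/\delta)$ constraints (4) and (5) to every bag. This is a decomposition of the constraint graph whose width depends only on $\delta$.

There are $(\delta^{-1}\log n)^{O(\delta^{-2})}$ patterns. The coefficients, their reciprocals, and the values used in Lemma 2.5 are polynomially bounded in the input size and $1/\delta$. Since $(\log N)^q\le q^{O(q)}N$ for all $N,q\ge2$, both the size of the system and the time in Lemma 2.4 are efficient. □

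**Remark 2.7.** Suppose $F$ is finite, $X\subseteq F$ and $U=n$. Then Theorem 1.5 also holds when both the promised and the computed centers must be distinct, and so does Theorem 1.3, by searching over a common budget. Add the constraints $\sum_{t,m}y_{c,t,m}\le1$, which are met exactly because $e^{2\gamma}<2$. Before applying Lemma 2.2, move each point that is a center into its own cluster. Afterwards, recenter each new cluster at its member nearest to its center. Singletons then cost $0$, and the other new clusters cost at most $2^p\varepsilon$, which we may assume is at most $1$.

## 3 Bi-Criteria Approximation for Symmetric Norms

For a nonnegative vector $L$, let $S_j(L)$ be the sum of its $j$ largest entries. We use Ky Fan's dominance theorem [Bha97, Chapter IV]: if $S_j(L')\le S_j(L)$ for all $j$, then $g(L')\le g(L)$ for every monotone symmetric norm $g$.

*Proof of Theorems 1.3 and 1.4.* Let $L_1\ge L_2\ge\cdots$ be the costs of an optimal clustering, with optimal centers. The case $L_1=0$ is solved directly by grouping coincident points, so assume $L_1>0$. Put
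$$\alpha=1/\lceil14/\varepsilon\rceil,\qquad m=\lceil\alpha k\rceil,\qquad\tau=S_m(L)/m .$$

For some distance $q$ between two input points, we have $(q/2)^p\le L_1\le nq^p$. For finite $F$ take the longest connection, and in case (a) take the largest cluster diameter. Also $L_1/k\le\tau\le L_1$. We can therefore enumerate efficiently many values $T$, one of which lies in $[\tau,(1+\alpha)\tau]$. Fix that value.

*Splitting.* Split each optimal cluster of cost above $T$ as follows. Points paying more than $T/2$ become singletons at their nearest point of $F$. The other points are grouped greedily into clusters of cost at most $T$, all but one of cost above $T/2$.

If $m=1$, nothing is split. Otherwise $m\le2\alpha k$, and the split clusters have total cost at most $m\tau$. So at most $2m\le4\alpha k$ clusters are added. The new cost vector $L'$ satisfies $S_j(L')\le S_j(L)$ for all $j$. Its clusters of cost above $T$ are exactly the singletons $x$ with $d(x,F)^p>T$. The algorithm can identify these points and set them aside.

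*Enumerating budgets.* Round the costs of the other clusters up to multiples of $\alpha^2T$, which leaves at most $2\alpha^{-2}$ values. Round the multiplicity of each value up to a multiple of $\lceil\alpha^4k\rceil$, by adding at most $2\alpha^2k$ empty clusters in total. The resulting list of budgets has length at most $2k$, and the number of such lists is bounded by a function of $\alpha$.

The algorithm runs Theorem 1.5 with accuracy $\alpha^2$ for every $T$ and every list. Among the outputs meeting the bounds on the number and sizes of clusters, it returns the best under $g$.

*Cost.* Suppose the call for the correct list succeeds, and let $L''$ be its cost vector, including the singletons set aside. Extend $L'$ by at most $4\alpha^2k\le4\alpha m$ entries equal to $T$, for the empty and the additional clusters. Then $L''$ exceeds this vector by at most $2\alpha^2T$ in each entry. In particular there are at most $(1+8\alpha)k$ clusters.

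For each $j\le2k$ there is thus an $i\le\min\{j,4\alpha m\}$ with
$$S_j(L'')\le(1+\alpha)\bigl(S_{j-i}(L)+i\tau\bigr)+4\alpha^2j\tau .$$
We have $m\tau\le S_j(L)+mL_j$ and $S_{j-i}(L)+iL_j\le S_j(L)$. Therefore
$$S_{j-i}(L)+i\tau\le(1+i/m)\,S_j(L)\le(1+4\alpha)\,S_j(L).$$
Also $j\tau\le\max\{1,j/m\}\,S_j(L)\le(2/\alpha)\,S_j(L)$. Together these give
$$S_j(L'')\le(1+14\alpha)\,S_j(L)\le(1+\varepsilon)\,S_j(L),$$
and dominance gives $g(L'')\le(1+\varepsilon)\mathsf{OPT}_g$. □

## 4 Lower Bound

*Proof of Proposition 1.6.* **Part 1.** It is NP-complete to decide whether a set of $3m$ squares of the grid can be tiled by L-trominoes [MR01]. Represent the squares by points of $\mathbb Z^2$. The 1-means cost of a set $O$ is the sum of its squared pairwise distances, divided by $|O|$.

An L-tromino costs $4/3$. The squared distances of a lattice triple have an even sum, which equals $4$ only for an L-tromino. So every other triple costs at least $2$. Among four lattice points at most four pairs are adjacent, so any four or more points also cost at least $2$.

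Take $N=\lceil m^{1/\gamma}\rceil+1$ copies of the point set, at mutual distance at least $3$, and let $k=Nm$. If a tiling exists, then $\mathsf{OPT}\le4/3$. If not, consider a clustering with all costs below $2$. No cluster meets two copies, and each copy needs at least $m+1$ clusters. In total it needs at least $k+N>k+k^{1-\gamma}$ clusters.

**Part 2.** For some $\zeta>0$, it is NP-hard to distinguish instances of 3-dimensional matching on $3k$ elements that have a perfect matching from those with at most $(1-\zeta)k$ disjoint triples [Pet94]. Let $X$ be the elements, and let $F$ consist of the elements and the triples. Use distances in the incidence graph, truncated at $4$.

A perfect matching gives $\mathsf{OPT}\le3$. A cluster of cost below $4$ either has at most two points or is one of the triples. So in the second case, a clustering with all costs below $4$ needs at least $(1-\zeta)k+3\zeta k/2=(1+\zeta/2)k$ clusters. Take $\varepsilon_0=\zeta/3$. □

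## A Finding Cells and Hubs

We use two known results.

**Fact A.2** ([GKL03, Tal04] for doubling metrics; [KPR93, AGG+14] for graphs). *For finite metrics of doubling dimension at most $\kappa$, and for weighted $H$-minor-free graphs, there is a constant $\beta\ge1$ with the following property. For any $Q>0$, we can sample in polynomial time a partition into sets of diameter at most $Q$ that separates any $u,v$ with probability at most $\beta\,d(u,v)/Q$.*

**Fact A.3** ([DHK05], following [DDO+04]). *For every $q\ge2$, the edges of an $H$-minor-free graph can be partitioned in polynomial time into $q$ classes, so that deleting any one class leaves treewidth $O(q)$.*

*Proof of Lemma A.1.* **Doubling case.** Partition $X$ by Fact A.2 with $Q=2\beta R/\delta$. Every other $v\in V$ within distance $R$ of $X$ joins the cell of its nearest point $v'\in X$. The remaining points are singleton cells. All cells have diameter at most $Q+2R\le4\beta R/\delta$.

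The hubs of a cell $C$ form a greedy $a$-net of $C\cap X$, and each is adjacent to all of $C$. A cell has $O(Q/a)^\kappa$ hubs, which bounds the treewidth. If $d(x,v)\le R$, then $d(x,v')\le2R$, so $x$ and $v$ share a cell with probability at least $1-\delta$. In that event, a hub of this cell within distance $a$ of $x$ has the required property.

**Minor-free case.** We make three independent random choices.

1. Sample the cells by Fact A.2 with $Q=3\beta R/\delta$.
2. Sample a partition of the graph with $Q=a$, and split its parts into connected *pieces*. Contract the pieces to obtain an $H$-minor-free graph.
3. Let $h=\lceil3\beta R/(a\delta)\rceil$. Apply Fact A.3 to the contracted graph with $q=\lceil3h/\delta\rceil$, and delete a uniformly random class. Call the result $G'$.

Fix a shortest path from $x$ to $v$, of length at most $R$. Its ends lie in different cells with probability at most $\delta/3$. In expectation at most $\beta R/a$ of its edges join different pieces, so more than $h$ do so with probability at most $\delta/3$. If at most $h$ do, one of them is deleted with probability at most $\delta/3$. Hence, with probability at least $1-\delta$, the points $x,v$ share a cell, and their pieces are joined in $G'$ by a path $P$ of at most $h$ edges, all of whose pieces meet the shortest path.

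Compute a rooted tree decomposition of $G'$ with bags of size at most $t=O(q)$ [Bod96]. For a piece $u$, let $\mathrm{top}(u)$ be the highest bag containing $u$. A *step* moves from $u$ to any member of $\mathrm{top}(u)$, possibly $u$ itself. Let $W(u)$ be the set of pieces reachable in $h$ steps, so that $|W(u)|\le t^h$.

We claim that some piece of $P$ lies in the sets $W$ of both ends of $P$. The bags meeting $P$ form a subtree, whose root is $\mathrm{top}(z)$ for some $z\in P$. Let $u\ne z$ be on $P$, and let $P'$ be the part of $P$ strictly after $u$, up to $z$. The bags meeting $P'$ form a subtree. It contains a bag at or below $\mathrm{top}(u)$, because $P'$ contains a neighbor of $u$. It also contains $\mathrm{top}(z)$, which is at or above $\mathrm{top}(u)$. So it contains $\mathrm{top}(u)$, and one step from $u$ advances along $P$ towards $z$. This proves the claim.

Make each piece a hub, located at any of its vertices. Join each $v\in V$ to $W(u)$, where $u$ is the piece of $v$. The hub $z$ of the claim is within distance $a$ of the shortest path, so $d(x,z)+d(z,v)\le d(x,v)+2a$.

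To bound the treewidth, replace each bag $B$ by $\bigcup_{u\in B}W(u)$. The bags containing a hub $z$ remain connected. Indeed, along a sequence of at most $h$ steps ending in $z$, every piece has $z$ in its set $W$, and consecutive pieces share a bag. Each set $W(u)$ now lies in a bag, so every $v\in V$ can be added in a leaf bag with its neighbors. The width is at most $t^{h+1}$.

Finally, give each cell its own copy of every hub adjacent to it. The result is a disjoint union of subgraphs of the previous graph, so the treewidth does not grow. □

## B The Dynamic Program

*Proof of Lemma 2.4.* We follow the rounding method of [Lam14]. Convert the decomposition into a rooted binary one of width at most $3\omega+2$ and depth $O(\log K)$ [BH98]. The constraints containing a given variable form a clique, so they lie in a common bag. Assign the variable to that bag. Below each bag, hang a balanced binary tree of copies of it, with one leaf for each assigned variable. Every node now has at most three children, and every root-to-leaf path has at most $h=O(\log K)$ nodes.

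An assignment to the variables below a node determines a *summary*. It has two numbers for each constraint in the bag, one for each side. At a variable's leaf, these are that variable's contributions. At any other node, they are the sums of the children's numbers, with absent numbers taken as zero. At every node, positive numbers are rounded up to powers of $e^{\gamma/(2h)}$.

At the highest bag of a constraint, all its variables have contributed. After adding the constant terms, each side is overestimated by a factor between $1$ and $e^{\gamma/2}$. We accept if the left estimate is at most $e^{3\gamma/2}$ times the right estimate. A $\gamma$-feasible solution passes every test, and a solution passing every test is $2\gamma$-feasible.

Working upwards, we store each summary attained by an assignment that has passed all tests so far, together with one witness. Each number has $O(\gamma^{-1}\log^2K)$ possible values, so there are $(\gamma^{-1}\log K)^{O(\omega)}$ summaries per node. At a leaf we try all $K+1$ values, and elsewhere all combinations of the children's summaries. □

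## C Candidate Centers in Euclidean Space

*Proof of Theorem 1.5 in case (a).* Scale so that $T=1$. For each $x_0\in X$ and each power of two $\sigma\in[n^{-1/p},2]$, take a greedy $\delta\sigma$-net $Z$ of $X(x_0,2\sigma/\delta)$ containing $x_0$. It has $O(\delta^{-2})^\kappa$ points. Put into a set $F'$ all convex combinations of $Z$ whose coefficients are multiples of $1/\lceil2|Z|/\delta^2\rceil$. Every point of the convex hull of $Z$ is within $\delta\sigma$ of one of them. The size of $F'$ is at most a function of $\delta$ times $n\log n$.

Consider a nonempty promised cluster $(O,c)$ with budget $T_l$. Define $r$ as in Section 2.1, with $F=\mathbb R^D$. Then $n^{-1/p}\le r(c)\le1$. Choose $\sigma\in[r(c),2r(c))$ and $x_0\in X(c,r(c))$. Project $c$ onto the convex hull of the corresponding net $Z$, and let $c'\in F'$ be within $\delta\sigma$ of the projection. The projection moves $c$ by at most $\sigma$, and does not increase its distance to any point of $Z$.

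If $d(x,c)\le\sigma/\delta$, then $x$ is within $\delta\sigma$ of $Z$, so $d(x,c')\le d(x,c)+3\delta\sigma$. Otherwise $d(x,c')\le d(x,c)+2\sigma\le(1+2\delta)\,d(x,c)$. In both cases,
$$d(x,c')\le d(x,c)+6\delta\max\{d(x,c),r(c)\}.$$
Lemma 2.1, whose proof does not use finiteness of $F$, and Minkowski's inequality give $\Delta(O,c')\le T_l+O(\delta)\le T_l+\varepsilon/3$.

Now apply case (b) with centers $F'$, budgets $T_l+\varepsilon/3$, bound $T=1+\varepsilon/3$ and accuracy $\varepsilon/3$. □
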